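# Wide Free Energy Valleys in Sequential Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential model selection changes the number of units in a mixture by split and merge moves, and judges each change by the variational free energy. Sato (2000) combined it with on-line Variational Bayes (VB) and left the search for a better procedure open.

We show that better fitting and much larger moves are not enough. For every $0<a<1$ we construct a mixture of $k=O(N\log N)$ Gaussians in $N$ dimensions, together with a nominal data size $T$ polynomial in $N$. The fitted covariances are unrestricted, and the conjugate priors have polynomially bounded hyperparameters. The globally maximized free energy of every size from $2$ to $N^a$ lies below that of one unit, although $k$ units are far better.

Consider a search that starts from one unit and changes the size by at most $N^a/2$ per move. If it accepts only improvements, its Kullback–Leibler error stays above $T^{-1/(2-a)-\epsilon}$, while the best model attains $T^{-1+\epsilon}$. Here $\epsilon>0$ is arbitrary and the example depends on it. The Metropolis version, with exact fits and a fixed temperature, needs $\exp(\Omega(N^a))$ moves. For priors with Dirichlet parameter at least $N^2$ and unit strength at least $2N$, the exact evidence of $T$ samples also has a valley, and reversible jump samplers with such moves mix exponentially slowly.

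## 1 Introduction

The VB method (Attias 1999) gives each model a free energy, which is a lower bound on its log evidence. Fitting every candidate model is expensive, so a common practice is to search sequentially: change the current structure a little, refit, and keep the change if the free energy rises (Ghahramani & Beal 2000; Ueda & Ghahramani 2002).

Sato (2000) made this search on-line. He fixed a nominal data size $T$ and used the stream to maximize the expected free energy of $T$ observations, an objective later studied by McInerney et al. (2015). He described a deterministic search and a Metropolis search over the number of units, and named better search procedures as future work. Such searches rely on small changes in size revealing whether a large change is worthwhile.

Several results support this view. Under regularity conditions, the best approximation error decreases strictly until the true size is reached (Leroux 1992), and greedy insertion of $M$ units gives error $O(1/M)$ (Li & Barron 2000). For a fixed true distribution, the first local maximum of the posterior over sizes is a consistent estimator (Chambaz & Rousseau 2008). Global maximization of the free energy has an oracle inequality (Chérief-Abdellatif & Alquier 2018) and detailed asymptotics in fixed dimension (Watanabe & Watanabe 2006; Wang & Yang 2024; Pham et al. 2026).

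The negative results known to us concern the difficulty of fitting. They include bad local maxima at a fixed size (Jin et al. 2016), slow Gibbs sampling at a fixed size (Tosh & Dasgupta 2014), and statistical query lower bounds (Diakonikolas et al. 2017). The closest approximation result is by Ma et al. (2024), who determine how many units are needed to approximate one-dimensional location mixtures. None of these gives a barrier between sizes that survives exact fitting.

In this paper, we construct such a barrier. We find a $k$-unit Gaussian mixture for which no model with up to $N^a$ units removes more than a tiny fraction of the error of a single Gaussian (Sec. 3). This produces a valley in the free energy (Sec. 4). A valley between sizes $1$ and $k$ has width less than $k$, and ours has width at least $k^{a-o(1)}$ for any chosen $a<1$. For a narrower range of priors, we show that a valley is also present in exact Bayesian inference (Sec. 5).

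The results are worst-case and asymptotic. The true units overlap heavily, and the dimension grows as an arbitrarily small power of $T$.

## 2 Free Energy of Gaussian Mixtures

### 2.1 Model and prior

A unit is a Gaussian density $p_\theta$ on $\mathbb R^N$, where $\theta=(\mathbf m,\Lambda)$ consists of a center and an arbitrary positive definite inverse covariance. An $M$-unit mixture is $q=\sum_{l=1}^M g_lp_{\theta_l}$. We write $\phi$ for the standard normal density, $\|\cdot\|$ for the norm of $L^2(\phi)$, and $K(\theta)=\mathrm{KL}(\phi\|p_\theta)$.

Under the prior $P_0$, the weights are Dirichlet$(\alpha,\dots,\alpha)$. The units are independent of the weights and of each other, with law

$$
e^{-\gamma K(\theta)}\,d\mu(\theta)/C(\gamma),\qquad d\mu(\theta)=|\Lambda|^{-N/2}d\mathbf m\,d\Lambda , \tag{2.1}
$$

where $C(\gamma)$ is the normalizing constant. This is the normal-Wishart distribution (A.16) of Sato (2000), in coordinates that center it on $\phi$. We assume throughout that $N\ge2$ and

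$$
N\le\gamma\le N^3,\qquad 1\le\alpha\le N^3, \tag{2.2}
$$

with $\alpha$ and $\gamma$ independent of $M$. The lower bound on the unit strength $\gamma$ makes the prior proper. Sato's conjugate family corresponds to $\alpha=\gamma+1$.

### 2.2 Expected free energy

Let $\rho$ be a data distribution with finite second moments. For a trial parameter distribution $Q$ and responsibilities $\chi_l(\mathbf x)\ge0$ with sum one, the objective of on-line VB is

$$
F(Q,\chi)=T\,E_\rho\sum_l\chi_l\,E_Q\log\frac{g_lp_{\theta_l}}{\chi_l}-\mathrm{KL}(Q\|P_0). \tag{2.3}
$$

Its supremum for the $M$-unit model is denoted by $F_M$. Jensen's inequality gives

$$
F(Q,\chi)\le T\,E_QE_\rho\log q-\mathrm{KL}(Q\|P_0)\le\log\int e^{TE_\rho\log q}\,dP_0 . \tag{2.4}
$$

When $\rho$ is the empirical distribution of $T$ observations, the right side is the log evidence. When $\rho$ has a density, (2.4) shows that the predictive density $\bar q=E_Qq$ satisfies

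$$
\mathrm{KL}(\rho\|\bar q)\le E_\rho\log\rho-F(Q,\chi)/T. \tag{2.5}
$$

### 2.3 Bounds on the free energy

Since $N$ will grow with $T$, we need non-asymptotic bounds. Put $\kappa(t)=\log C(\gamma)-\log C(\gamma+t)$. The following is proved in Appendix A.

**Lemma 1.** We have $0\le\kappa(t)\le N^2\log(1+t)$ for $t\geq 0$. For $T\ge2$ and every $M$-unit mixture $q$,

$$
F_M\ge TE_\rho\log q-\gamma\sum_lK(\theta_l)-M(N^2+\alpha)\log(T+1), \tag{2.6}
$$

$$
F_1\ge TE_\rho\log\phi-\kappa(T). \tag{2.7}
$$

If $M\le N$ and $T\ge N^{14}$, then, with the supremum taken over $M$-unit mixtures,

$$
F_M\le T\sup_qE_\rho\log q-\kappa(T)-\tfrac14(M-1)\log T. \tag{2.8}
$$

## 3 A Mixture Hidden from Small Models

Fix an even integer $n\ge4$. Asymptotic notation refers to $N\to\infty$. Its constants may depend on $n$, and later on $a$, but not on $M$, $q$, $\alpha$ or $\gamma$.

### 3.1 Radial polynomials

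Let $\phi_v$ be the centered normal density with covariance $vI$. Define polynomials $L_s$ of degree $2s$ by

$$
\phi_{1+z}(\mathbf x)/\phi(\mathbf x)=\sum_{s\ge0}z^sL_s(\mathbf x),\qquad |z|<1 . \tag{3.1}
$$

Up to sign, these are Laguerre polynomials in $|\mathbf x|^2/2$. Since $\int\phi_{1+z}\phi_{1+y}/\phi=(1-zy)^{-N/2}$, they are orthogonal in $L^2(\phi)$, and

$$
\frac{(N/2)^s}{s!}\le\|L_s\|^2=\binom{N/2+s-1}{s}\le N^s .
$$

For an orthogonal decomposition $\mathbf x=(\mathbf x',\mathbf x'')$, the left side of (3.1) factorizes. Hence

$$
L_n(\mathbf x)=\sum_{i+j=n}L_i(\mathbf x')L_j(\mathbf x''), \tag{3.2}
$$

where each polynomial is taken in the dimension of its argument.

### 3.2 Data distribution

**Lemma 2.** Let $\delta=N^{-n-2}$. For large $N$ there is a mixture $\rho$ of $k=O(N\log N)$ units, each with $K(\theta_l)=O(\log N)$, such that $r=\rho/\phi-1$ satisfies

$$
r=-\delta L_n+r_0,\qquad \|r_0\|=O(\delta),\qquad \sup|r|\le N^{-1/2}. \tag{3.3}
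$$

The construction is in Appendix B. A finite difference of (3.1) approximates $-L_n\phi$ by a signed combination of Gaussians. The negative terms are then absorbed into $\phi$ one coordinate at a time, at a cost of $O(\log N)$ units per coordinate. From here on, $\rho$ denotes this mixture unless stated otherwise.

### 3.3 Gain from a small number of units

For a mixture $q$, put $u=\sqrt{q/\phi}$, and let $H=\|u-1\|$ be its Hellinger distance from $\phi$. Our main estimate is the following.

**Theorem 1.** Let $\varepsilon_M=M^nN^{9-2n}$. For large $N$, every mixture $q$ of $M\le N$ Gaussians satisfies

$$
E_\rho\log(q/\phi)\le2E_\rho[u-1]\le\varepsilon_M-H^2/2, \tag{3.4}
$$

$$
E_\rho[u^2]\le1+\varepsilon_M+2N^{-1/3}H^2 . \tag{3.5}
$$

The proof is in Appendix C, and it depends on the minus sign in (3.3). The centers of $q$ span at most $M$ directions. In all other directions the units can differ only in covariance. Since $n$ is even, a large change of total variance there increases the mean of $L_n$, whereas the data call for a decrease. A small model can therefore use little more than the part of $L_n$ that lives on $M$ directions, and this part has squared norm at most $M^n$.

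That part can indeed be used. Let $d\le N$ with $d\to\infty$, and let $\rho_d$ be the mixture of Lemma 2 in dimension $d$, extended by independent standard normal coordinates. Put

$$
q_d=(1-\lambda)\phi+\lambda\rho_d,\qquad\lambda=(d/N)^{n+2}.
$$

This mixture has $O(d\log d)$ units. Let $\mathbf x'$ denote the first $d$ coordinates. By (3.2) and (3.3), both $f=q_d/\phi-1$ and $E_\phi[r|\mathbf x']$ are within $O(\delta)$ of $-\delta L_n(\mathbf x')$ in norm. Since $f$ and $r$ tend to zero uniformly,

$$
E_\rho\log(q_d/\phi)=E_\phi[rf]-(\tfrac12+o(1))\|f\|^2\asymp d^nN^{-2n-4}. \tag{3.6}
$$

Thus the gain allowed by (3.4) is attained up to logarithms and a factor $N^{13}$, whose exponent does not depend on $n$. The case $d=N$ gives

$$
\Delta:=\mathrm{KL}(\rho\|\phi)=(\tfrac12+o(1))\|r\|^2\asymp N^{-n-4}. \tag{3.7}
$$

## 4 Sequential Model Selection

### 4.1 Free energy valley

Fix $0<a<1$ and an even $n$ with $(1-a)n\ge100$. Set

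$$
T=\lfloor N^{(2-a)n-9}\rfloor . \tag{4.1}
$$

Then $N^{100}\le T\le N^{2n}$, and $T\varepsilon_M\le1$ for $M\le N^a$. Also $T\Delta\asymp N^{(1-a)n-13}\ge N^{87}$.

**Theorem 2.** For large $N$ and every prior satisfying (2.2),

$$
F_M\le F_1+1-\tfrac14(M-1)\log T\qquad(1\le M\le N^a), \tag{4.2}
$$

$$
F_k\ge TE_\rho\log\rho-N^5\ge F_1+(1-o(1))T\Delta . \tag{4.3}
$$

The smallest $M>1$ with $F_M\ge F_1$ lies between $N^a$ and $N^{a+19/n}$.

*Proof.* By (2.8) and (3.4), for $M\le N^a$,

$$
F_M\le TE_\rho\log\phi+1-\kappa(T)-\tfrac14(M-1)\log T .
$$

Together with (2.7), this gives (4.2). It also gives $F_1\le TE_\rho\log\phi+1$.

For $q=\rho$ and for $q=q_d$, the terms subtracted in (2.6) are $O(N^4\log^2N)$. Taking $q=\rho$ proves (4.3).

Finally, take $q=q_d$ with $d=\lceil N^{a+18/n}\rceil$. By (3.6), $TE_\rho\log(q_d/\phi)\asymp N^5$, which exceeds the subtracted terms. So a model with $O(d\log d)\le N^{a+19/n}$ units has free energy above $F_1$. ∎

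### 4.2 Deterministic procedure

We grant the search an unlimited stream, so that it evaluates (2.3) exactly. It may create and fit trial models in any way, including by global optimization. We require only that:

- a trial model has at most $N^a/2$ more units than the base model;
- a trial model replaces the base model only if its free energy is at least as high.

Sato's deterministic procedure, which adds at most one unit per move, has this form.

**Corollary 1.** Suppose that the initial base model has at most $N^a/2$ units and free energy at least $F_1-\frac1{10}N^a\log T$, as the fitted one-unit model does. For large $N$, every later base model has at most $N^a/2$ units, and its predictive density satisfies

$$
\mathrm{KL}(\rho\|\bar q)\ge\Delta/3 .
$$

*Proof.* By (4.2),

$$
F_M<F_1-\tfrac1{10}N^a\log T\qquad(N^a/2<M\le N^a). \tag{4.4}
$$

No model in this band can be accepted, and no move can jump over it.

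By (2.7), every base model has free energy at least $TE_\rho\log\phi-2N^2\log T$. By (2.4) and (3.4), its free energy is at most $TE_\rho\log\phi+1-\frac T2E_QH^2$. Hence $E_QH^2=o(\Delta)$.

By convexity, the squared Hellinger distance from $\bar q$ to $\phi$ is $o(\Delta)$. That from $\rho$ to $\phi$ is $(\frac14+o(1))\|r\|^2=(\frac12+o(1))\Delta$. The claim follows from the triangle inequality, because KL divergence is at least the squared Hellinger distance. ∎

In contrast, (2.5) and (4.3) show that global maximization over a range of sizes containing $k$ gives error $O(N^5/T)$. Given $\epsilon>0$, we can choose $n$ so large that, for large $N$,

$$
N,\,k\le T^\epsilon,\qquad \Delta/3\ge T^{-1/(2-a)-\epsilon},\qquad N^5/T=o(T^{-1+\epsilon}).
$$

This is the separation stated in the abstract. It is a power of $T$ for every $a<1$, once $\epsilon$ is small enough.

### 4.3 Stochastic procedure

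The Metropolis version accepts a move from size $M$ to size $M'$ with probability $\min(1,e^{\beta(F_{M'}-F_M)})$. Here we assume that each trial model is fitted globally. We consider two proposal rules.

- Any symmetric proposal on sizes with $|M'-M|\le N^a/2$.
- Sato's alternation of splits and merges, without his separate deletion step. The state is $(M,s)$ with $s=\pm1$, the proposal is $M+s$, and $s$ is reversed after a rejection.

Proposals outside the allowed range of sizes are rejected.

**Corollary 2.** Let $N$ be large and $\beta>0$, and start either chain at $M=1$. The probability that it exceeds $N^a/2$ units within $j$ moves is at most

$$
2jN\,T^{-\beta N^a/10}.
$$

*Proof.* The measure $\pi_M=e^{\beta(F_M-F_1)}$ is invariant under the first rule by detailed balance. The second rule is a guided walk in the sense of Gustafson (1998). If each state $(M,s)$ has mass $\pi_M$, the mass arriving at $(M,s)$ is

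$$
\min(\pi_{M-s},\pi_M)+\big[\pi_M-\min(\pi_M,\pi_{M-s})\big]=\pi_M ,
$$

so this measure is invariant as well.

The initial law is bounded above by the invariant measure, and therefore so is the law at every later time. To exceed $N^a/2$ units, the chain must visit the band (4.4). The band has invariant mass at most $2NT^{-\beta N^a/10}$. Sum over the $j$ times. ∎

## 5 Exact Evidence

One might attribute the valley to the variational approximation, or to the use of an expectation in place of a sample. We now remove both.

Keep $a$, $n$ and $T$ as in Sec. 4. In addition to (2.2), assume

$$
\alpha\ge N^2,\qquad\gamma\ge2N. \tag{5.1}
$$

Then $\alpha$ exceeds half the number of parameters of a unit, which is the regime associated with duplicated rather than empty extra units (Rousseau & Mengersen 2011). Let $\mathbf x(1),\dots,\mathbf x(T)$ be independent draws from $\rho$, and let $Z_M=\int\prod_tq(\mathbf x(t))\,dP_0$ be the evidence of the $M$-unit model.

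**Theorem 3.** With probability tending to one as $N\to\infty$,

$$
Z_M\le T^{-MN^2/100}Z_1\quad(200\le M\le N^a),\qquad Z_k\ge e^{T\Delta/2}\sum_{M\le N^a}Z_M . \tag{5.2}
$$

*Proof.* Put $\ell=\sum_t\log(q/\phi)(\mathbf x(t))$ and $Y_M=\int e^\ell dP_0$, so that $Y_M=Z_M/\prod_t\phi(\mathbf x(t))$. Fix $M\le N^a$. For each $q$, Theorem 1 gives

$$
E\,e^{\ell/2}\le e^{1/2-TH^2/4},\qquad E\,e^{\ell}\le e^{1+2N^{-1/3}TH^2}. \tag{5.3}
$$

We first bound $\ell$ uniformly, using the half-power likelihood as in Walker & Hjort (2001). Let $P_0'$ be the prior with $(\alpha,\gamma)=(1,N)$, and let $A$ be the event $\int e^{\ell/2}dP_0'\le T$. By (5.3), $A$ has probability at least $1-2/T$. Apply (2.4) and (2.6) to the empirical distribution, with prior $P_0'$ and with $T/2$ in place of $T$. On $A$, this gives, for all parameter values,

$$
\ell/2\le N\sum_lK(\theta_l)+2MN^2\log T. \tag{5.4}
$$

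Define $H_0$ by $TH_0^2=16MN^2\log T$. By Lemma 1 with strength $\gamma-N\ge N$, the prior mean of $e^{NK(\theta)}$ for one unit is $C(\gamma-N)/C(\gamma)\le T^{N^2}$. Write $e^\ell=e^{\ell/2}e^{\ell/2}$, and bound one factor by (5.4) and the other by (5.3). This gives

$$
E\Big[1_A\int_{H>H_0}e^\ell dP_0\Big]\le T^{2MN^2}\cdot2T^{-4MN^2}\cdot T^{MN^2}=2T^{-MN^2}.
$$

For the remaining region, Appendix D shows that

$$
P_0(H\le H_0)\le2^MT^{-MN^2/45}. \tag{5.5}
$$

On this region, (5.3) gives $Ee^\ell\le T^{o(MN^2)}$. Hence $E[1_AY_M]\le T^{-MN^2/50}$ for large $N$. By Markov's inequality and a union bound, with probability at least $1-3N/T$,

$$
Y_M\le T^{1-MN^2/50}\qquad\text{for all }M\le N^a. \tag{5.6}
$$

Equations (2.4) and (2.7), applied to the empirical distribution, give $Y_1\ge(T+1)^{-N^2}$. The first part of (5.2) follows.

In the same way, (2.6) gives $\log Y_k\ge\sum_t\log(1+r(\mathbf x(t)))-N^5$. The sum has mean $T\Delta$ and, by (3.3) and (3.7), variance $O(T\Delta)$. Chebyshev's inequality and (5.6) give the second part. ∎

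Now give $M$ a uniform prior on $\{1,\dots,M_{\max}\}$, where $M_{\max}\ge k$. Consider any Markov chain that preserves the posterior and changes $M$ by at most $N^a/2$ per step. Reversible jump samplers with the split, merge, birth and death moves of Richardson & Green (1997) are examples.

Start the chain from the posterior conditioned on $M=1$. On the event (5.2), the domination argument of Corollary 2 bounds its probability of exceeding $N^a/2$ units within $j$ steps by

$$
jN\,T^{-N^{2+a}/200}.
$$

The posterior itself gives mass at most $e^{-T\Delta/2}$ to $M\le N^a$. The mixing time is therefore $\exp(\Omega(N^{2+a}\log N))$, however the proposals are designed.

## 6 Conclusion

We constructed correctly specified Gaussian mixtures whose free energy has a valley of width at least $k^{a-o(1)}$ between one unit and the true $k$ units, for any $a<1$. A search that grows the model from one unit cannot overcome it through better split criteria, better optimization or a longer stream. Under (5.1), exact Bayesian computation does not remove it either.

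The results do not cover searches that start from a large model and prune it, that examine large sizes regardless of earlier failures, or that use a sufficiently high temperature. Three questions remain open. We do not know whether such valleys occur in fixed dimension with unrestricted covariances. We do not know whether $1/(2-a)$ is the worst possible error exponent for moves of size $k^a$. We also do not know whether the exact evidence has a valley when $\alpha=1$.

## Appendix A

We prove Lemma 1. In this appendix $\rho$ is any distribution with finite second moments.

**The function $\kappa$.** By Hölder's inequality, $\log C$ is convex. So $\kappa$ is concave with $\kappa(0)=0$, and hence subadditive.

Its derivative is the mean of $K$ under (2.1) with strength $s=\gamma+t$. Under that law, $\Lambda$ is Wishart with $s$ degrees of freedom and mean $I$, and $\mathbf m$ given $\Lambda$ is $\mathcal N(0,(s\Lambda)^{-1})$. Therefore

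$$
0\le2\kappa'(t)=\frac Ns+\sum_{i=1}^N\Big[\log\frac s2-\frac{\Gamma'}{\Gamma}\Big(\frac{s+1-i}2\Big)\Big]\le\frac{N+\sum_{i=1}^N(i+1)}{s+1-N}\le\frac{2N^2}{1+t}.
$$

Here we used $(\Gamma'/\Gamma)(x)\ge\log x-1/x$. Integration gives the bound on $\kappa$.

**Maximization over $Q$.** Put $t_l=TE_\rho\chi_l$. The function

$$
J_l(\theta)=TE_\rho[\chi_l\log p_\theta]-\gamma K(\theta)
$$

equals $\max J_l-(t_l+\gamma)\mathrm{KL}(\hat p_l\|p_\theta)$. Here $\hat p_l$ is the Gaussian with the same first two moments as $(T\chi_l\rho+\gamma\phi)/(t_l+\gamma)$.

The measure $\mu$ is invariant under affine changes of $\mathbf x$, so $\int e^{-s\mathrm{KL}(\hat p_l\|p_\theta)}d\mu=C(s)$. The Gibbs variational formula now gives

$$
\sup_QF(Q,\chi)=-TE_\rho\sum_l\chi_l\log\chi_l+\sum_l\big[\max J_l-\kappa(t_l)\big]+\log D, \tag{A.1}
$$

where $D$ is the Dirichlet mean of $\prod_lg_l^{t_l}$. Taking $M=1$ and evaluating $J_1$ at $\phi$ proves (2.7).

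**Lower bound.** Let $g^*$ be the weights of $q$, and let $\eta=1/(T+1)$. Restrict the integral $D$ to points $g=(1-\eta)g^*+\eta g'$ with $g'$ in the simplex. Use $g_l\ge(1-\eta)g_l^*$ in the integrand and $g_l\ge\eta g_l'$ in the Dirichlet density. Then

$$
D\ge(1-\eta)^T\eta^{M\alpha-1}\prod_l(g_l^*)^{t_l}\ge(T+1)^{-M\alpha}\prod_l(g_l^*)^{t_l}.
$$

Choosing $\chi_l=g_l^*p_{\theta_l}/q$ in (A.1) proves (2.6).

**Upper bound.** Let $M\ge2$ and $\hat g_l=t_l/T$. Pinsker's inequality gives

$$
\prod_lg_l^{t_l}\le\prod_l\hat g_l^{t_l}\cdot\exp\Big(-\frac T2\sum_{l<M}(g_l-\hat g_l)^2\Big).
$$

By Stirling's formula, the Dirichlet density is at most $e^{1/12}M^{M-1/2}(\alpha/2\pi)^{(M-1)/2}$. Hence

$$
D\le(M^4\alpha/T)^{(M-1)/2}\prod_l\hat g_l^{t_l}\le T^{-(M-1)/4}\prod_l\hat g_l^{t_l}.
$$

This also holds for $M=1$, where $D=1$. Insert it in (A.1), and use $K\ge0$, $\sum_l\kappa(t_l)\ge\kappa(T)$ and Jensen's inequality over $l$. This proves (2.8).

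## Appendix B

We prove Lemma 2. In this appendix $\varphi_v$ is the one-dimensional centered normal density with variance $v$.

**A signed combination.** Let $w_0,\dots,w_{2n-1}$ solve the Vandermonde system

$$
\sum_iw_i(-i)^s=-1_{\{s=n\}}\qquad(0\le s<2n).
$$

These numbers depend only on $n$. By (3.1),

$$
\Big\|\sum_iw_i\frac{\phi_{1-i/N}}{\phi}+N^{-n}L_n\Big\|\le\sum_i|w_i|\sum_{s\ge2n}\Big(\frac{2n}{\sqrt N}\Big)^s=O(N^{-n}). \tag{B.1}
$$

**Subtracting one Gaussian.** Fix $1\le i<2n$, and put $v=i/N$ and $b=b_i=\sqrt{1-4v}$. Then $b^{-N}=O(1)$, and $\nu=\varphi_{1/4}-b\varphi_{1/4-v}$ is nonnegative. Since $\nu*\varphi_{3/4}=\varphi_1-b\varphi_{1-v}$, telescoping gives

$$
\phi-b^N\phi_{1-v}=\sum_{t=1}^Nb^{t-1}\,\varphi_{1-v}^{\otimes(t-1)}\otimes(\nu*\varphi_{3/4})\otimes\varphi_1^{\otimes(N-t)}. \tag{B.2}
$$

**Discretization.** We use Gauss quadrature, following Wu & Verdú (2010) and Ma et al. (2024). Put $J=\lceil(n+1)\log_2N\rceil$. Let $\nu'$ be the restriction of $\nu$ to $[-\sqrt J,\sqrt J]$, and let $\nu_J$ be its $J$-point Gauss rule.

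This rule is a symmetric positive measure on the same interval, and it matches the moments of $\nu'$ below order $2J$. Its even moments do not exceed those of $\nu'$, because the quadrature error is nonnegative for a function with nonnegative $2J$-th derivative.

The coefficients $\beta_j$ of $((\nu'-\nu_J)*\varphi_{3/4})/\varphi_1$ in the monic Hermite basis satisfy

$$
\sum_j\beta_jz^j=e^{-z^2/8}\int e^{zy}\,d(\nu'-\nu_J)(y).
$$

They vanish for odd $j$ and for $j<2J$. Since $\nu'\le\varphi_{1/4}$, they are dominated by the coefficients of $e^{z^2/4}$. The squared norm in $L^2(\varphi_1)$ is therefore

$$
\sum_jj!\,\beta_j^2\le\sum_{j\ge J}\binom{2j}{j}16^{-j}=O(4^{-J}).
$$

The norm of $\varphi_{3/4}(\cdot-y)/\varphi_1$ is $O(e^{2y^2/5})$, so replacing $\nu$ by $\nu'$ costs $O(e^{-J})$ in norm.

Let $\psi_i$ be the right side of (B.2) with $\nu_J$ in place of $\nu$. It is a positive combination of $NJ$ Gaussians. Since $(\sup\varphi_{1-v}/\varphi_1)^N=O(1)$,

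$$
\|(\psi_i-\phi+b_i^N\phi_{1-i/N})/\phi\|=O(N2^{-J})=O(N^{-n}). \tag{B.3}
$$

Moreover, $\varphi_{3/4}(x-y)/\varphi_1(x)\le2e^{2y^2}$ for all $x$, and $\int e^{2y^2}d\nu_J\le\int e^{2y^2}d\nu'\le2\sqrt J$. Hence

$$
\sup\psi_i/\phi=O(N\sqrt J). \tag{B.4}
$$

**The mixture.** Start from $\phi+N^{-2}\sum_iw_i\phi_{1-i/N}$. For each $i\ge1$ with $w_i<0$, replace $-\phi_{1-i/N}$ by $b_i^{-N}(\psi_i-\phi)$. The coefficient of $\phi$ is then $1-O(N^{-2})$, and all other coefficients are nonnegative.

By (B.1) and (B.3), the ratio of the result to $\phi$ is $1-\delta L_n$ up to $O(\delta)$ in norm. By (B.4), this ratio is uniformly $1+O(\sqrt J/N)$. The total mass is $1+O(\delta)$, so normalization gives (3.3).

Every unit has a diagonal covariance. At most one of its coordinates has variance $3/4$, and the mean of that coordinate is at most $\sqrt J$ in absolute value. The other coordinates are centered, with variance $1-O(1/N)$. Thus $K(\theta_l)=O(\log N)$.

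## Appendix C

We prove Theorem 1. It suffices to show that

$$
2E_\phi[r(u-1)]\le N^{-1/3}H^2+\varepsilon_M. \tag{C.1}
$$

Indeed, (3.4) then follows from $\log u^2\le2(u-1)$ and $2E_\phi[u-1]=-H^2$. Equation (3.5) follows from $E_\rho[u^2]-1=2E_\phi[r(u-1)]+E_\phi[r(u-1)^2]$.

We use Gaussian hypercontractivity (Janson 1997, Chapter 5). For any Gaussian $p$, any polynomial $f$ of degree at most $2n$, and $s\ge2$,

$$
\|f\|_{L^s(p)}\le(s-1)^n\|f\|_{L^2(p)}. \tag{C.2}
$$

Put $h=H+\delta$.

**Step 1: Removing distant units.** Call a unit $p$ *near* if $\|f\|_{L^2(p)}\le N\|f\|$ for every polynomial $f$ of degree at most $2n$, and *distant* otherwise.

For a distant unit, choose $f$ with $\|f\|=1$ and $\|f\|_{L^2(p)}>N$. By (C.2) and the Paley–Zygmund inequality, the set $\{|f|>N/2\}$ has $p$-probability at least $\frac9{16}3^{-4n}$. By (C.2) with $s=2n+5$, it has $\phi$-probability $O(\delta^2/N)$.

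Let $U$ be the union of these sets over the distant units. Then $\sqrt{q(U)}\le H+\sqrt{\phi(U)}=O(h)$. So the total weight $W$ of the distant units satisfies

$$
W=O(h^2). \tag{C.3}
$$

Write $\sum'$ for a sum over near units. Put $u_1=(\sum'g_lp_{\theta_l}/\phi)^{1/2}$ and $H_1=\|u_1-1\|$. Then $H_1\le H+\sqrt W=O(h)$. If $f$ has degree at most $2n$ and $E_\phi f=0$, the Cauchy–Schwarz inequality gives

$$
\Big|\sum\nolimits'g_lE_{p_{\theta_l}}f\Big|=|E_\phi[f(u_1+1)(u_1-1)]|\le(N+1)\|f\|H_1=O(N\|f\|h). \tag{C.4}
$$

Let $p=\mathcal N(\mathbf m,I+S)$ be a near unit. Test it with $(\mathbf e\cdot\mathbf x)^{2n}$ for a unit vector $\mathbf e$, and with $(\mathbf x^TA\mathbf x-\operatorname{tr}A)^n$ for a symmetric $A$ of Frobenius norm one. Both polynomials have norm $O(1)$. Jensen's inequality then gives $|\mathbf m|^{2n}=O(N)$ and $\|S+\mathbf m\mathbf m^T\|_F^n=O(N)$. Therefore

$$
|\mathbf m|^2+\|S\|_F=O(\sigma),\qquad\sigma:=N^{1/n}. \tag{C.5}
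$$

**Step 2: Moments of one near unit.** Let $V$ be the span of all $M$ centers, and decompose $\mathbf x=(\mathbf x',\mathbf x'')\in V\oplus V^\perp$. Let $P_1,P_2$ be the two projections, and put $S_{ij}=P_iSP_j$. Define

$$
G_{ij}=E_p[L_i(\mathbf x')L_j(\mathbf x'')].
$$

The polynomial inside the expectation has norm at most $M^{i/2}N^{j/2}$. With $Z=zP_1+yP_2$ and $z,y$ small, a Gaussian integral gives

$$
\sum_{i,j}G_{ij}z^iy^j=|I-ZS|^{-1/2}\exp\big(\tfrac12\mathbf m^T(I-ZS)^{-1}Z\mathbf m\big).
$$

The logarithm of the right side is

$$
\sum_{s\ge1}\Big[\frac{\operatorname{tr}(ZS)^s}{2s}+\frac12\mathbf m^T(ZS)^{s-1}Z\mathbf m\Big]=:\sum_{i,j}c_{ij}z^iy^j. \tag{C.6}
$$

Put

$$
\zeta=c_{01}=\tfrac12\operatorname{tr}S_{22},\qquad\omega=\|S_{22}\|_F+\|S_{12}\|_F^2,\qquad B=\sqrt M\,\sigma .
$$

We claim that

$$
|c_{ij}|=O(B^i\omega^j)\qquad\text{for }1\le i+j\le n,\ (i,j)\ne(0,1). \tag{C.7}
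$$

For $c_{10}=\frac12(\operatorname{tr}S_{11}+|\mathbf m|^2)$, this follows from (C.5) and $\dim V\le M$.

For $i+j\ge2$, expand (C.6) into words with $i$ letters $P_1$ and $j$ letters $P_2$, and bound each word by the product of the Frobenius norms of its factors. If $i=0$, the only word is $\operatorname{tr}S_{22}^j$, which is at most $\omega^j$ in absolute value. Suppose $i\ge1$. The traces are cyclic and $P_2\mathbf m=0$, so every maximal run of $s$ letters $P_2$ appears as $S_{12}S_{22}^{s-1}S_{21}$ and contributes at most $\omega^s$. There remain at most $i$ factors $\|S_{11}\|_F$ or $|\mathbf m|^2$, each $O(\sigma)$. This proves (C.7).

Exponentiating (C.6) and separating the factor $e^{\zeta y}$, we obtain

$$
G_{ij}=\sum_{s=0}^j\frac{\zeta^s}{s!}\,O(B^i\omega^{j-s}), \tag{C.8}
$$

where the term with $i=0$ and $s=j$ is exactly $\zeta^j/j!$.

By (3.2), $E_pL_n=G_{n0}+G_{n-1,1}+R$, where $R=\sum_{j\ge2}G_{n-j,j}$. Equation (C.8) gives

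$$
R=\frac{\zeta^n}{n!}+O\Big(\sum_{s<n}|\zeta|^s(B+\omega)^{n-s}\Big).
$$

Since $n$ is even, $R\ge0$ when $|\zeta|$ exceeds a sufficiently large constant times $B+\omega$. Otherwise, (C.8) and $j\ge2$ give $|R|=O((B+\omega)^{n-2}(|\zeta|+\omega)^2)$. As $B+\omega=O(\sqrt M\sigma^2)$, in both cases

$$
-R\le O\big(M^{n/2-1}N^2(|\zeta|+\omega)^2\big). \tag{C.9}
$$

**Step 3: Summing over near units.** Put $\xi=|\zeta|+\|S_{22}\|_F$. From (C.6), $G_{02}=\frac12\zeta^2+\frac14\|S_{22}\|_F^2$. Hence (C.4) gives

$$
\sum\nolimits'g_l\xi_l^2=O(N^2h). \tag{C.10}
$$

Next expand $G_{22}$. It contains the term $\frac12c_{11}^2=\frac18\|S_{12}\|_F^4$, and the term $\frac14\operatorname{tr}(S_{12}S_{21})^2\ge0$ from $c_{22}$. Every other term contains a factor $\zeta$ or $S_{22}$ and is $O(B^2\xi(\xi+\|S_{12}\|_F^2))$. By the arithmetic-geometric mean inequality,

$$
\|S_{12}\|_F^4\le16G_{22}+O(B^4\xi^2).
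$$

Apply (C.4) to $G_{22}$, which has degree $8\le2n$, and use (C.10) and $B^4\le M^2N$. This gives $\sum'g_l(|\zeta_l|+\omega_l)^2=O(M^2N^3h)$.

Insert this in (C.9), and bound the weighted sums of $G_{n0}$ and $G_{n-1,1}$ directly by (C.4). Since $M\le N$, we obtain the one-sided bound

$$
-E_\phi[L_nu_1^2]\le O(N^6M^{n/2}h). \tag{C.11}
$$

**Step 4: Conclusion.** By (3.3) and $E_\phi L_n=0$,

$$
2E_\phi[r(u-1)]=2E_\phi[r(u-u_1)]+2E_\phi[r_0(u_1-1)]+\delta E_\phi[L_n(u_1-1)^2]-\delta E_\phi[L_nu_1^2].
$$

The first term is $O(N^{-1/2}h^2)$, because $u\ge u_1$ and $2E_\phi[u-u_1]=W+H_1^2-H^2$. The second term is $O(\delta h)$.

By Hölder's inequality, (C.2) and the definition of near units, the third term is at most

$$
\delta H_1^{3/2}\big(E_\phi[L_n^4(u_1^2+1)]\big)^{1/4}=O(\delta N^{n/2+1}h^{3/2})=O(\delta^{1/2}h^{3/2})=O(N^{-1/2}h^2+N^{1/2}\delta h).
$$

The fourth term is bounded by (C.11). The total is at most

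$$
O(N^{-1/2}h^2+N^6M^{n/2}\delta h)=O(N^{-1/2}H^2+N^{25/2}M^n\delta^2).
$$

Since $N^{25/2}M^n\delta^2=N^{-1/2}\varepsilon_M$, this proves (C.1) for large $N$.

## Appendix D

We prove (5.5). If $H\le H_0$, then $h=O(N^2T^{-1/2})$. For large $N$, the left sides of (C.3) and (C.10) are then at most $T^{-1/3}$. So every unit satisfies at least one of

$$
g_l\le T^{-1/6},\qquad\|P_2S_lP_2\|_F\le\eta:=T^{-1/12}. \tag{D.1}
$$

We bound the prior probability of each alternative.

**Small weights.** All $M$ weights cannot be this small. The marginal Dirichlet density of $j<M$ specified weights is at most $(M\alpha)^{j\alpha}\prod_l[g_l^{\alpha-1}/\Gamma(\alpha)]$. The probability that all of them are at most $T^{-1/6}$ is therefore at most

$$
(eMT^{-1/6})^{j\alpha}\le T^{-jN^2/45},
$$

where we used $\alpha\ge N^2$.

**Small covariance blocks.** Condition on all centers. This fixes $V$, which almost surely has dimension $M$. The matrices $\Lambda_l$ are then independent and Wishart, with $\gamma+1$ degrees of freedom and scale $[\gamma(I+\mathbf m_l\mathbf m_l^T)]^{-1}$.

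Let $\Omega_l$ be the inverse of the block of $\Lambda_l^{-1}$ on $V^\perp$. We use two standard facts (Muirhead 1982, Sec. 3.2). First, since $\mathbf m_l\in V$, the matrix $\gamma\Omega_l$ is Wishart in dimension $N-M$, with $\gamma+1-M$ degrees of freedom and identity scale. Second, the entries below the diagonal of its Cholesky factor are independent standard normal variables.

The second alternative in (D.1) implies that $\Omega_l-I$ has operator norm at most $2\eta$. In row $i$ of the Cholesky factor, the squares of the entries below the diagonal sum to $\gamma\,\mathbf v^TA^{-1}\mathbf v$. Here $A$ is the leading $(i-1)\times(i-1)$ block of $\Omega_l$, and $\mathbf v$ consists of the first $i-1$ entries of column $i$. This sum is at most $9\gamma\eta^2$.

Thus at least $N^2/3$ independent standard normal variables must each be at most $3\eta\sqrt\gamma\le T^{-1/15}$ in absolute value. This has probability at most $T^{-N^2/45}$.

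The weights are independent of the units. Summing over the $2^M$ ways of assigning an alternative in (D.1) to each unit gives (5.5).
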